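\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Multiobjective Pairwise Frank--Wolfe with Scalar Subproblems:\\ Linear and Accelerated Rates on Arbitrary Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

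\begin{document}
\maketitle

\begin{abstract}
Fan and Tang stated a linear rate for a multiobjective Frank--Wolfe algorithm on an arbitrary polytope. Each of its iterations uses all $m$ gradients and a linear program that couples them. We give a decomposition-invariant algorithm whose linear programs have a single cost vector and no coupling constraints. For strongly convex objectives it converges to a Pareto optimal point with $O((\kappa+m\log m)\log(1/\epsilon))$ linear programs and gradient evaluations, where $\kappa$ is the single-objective condition number of the optimal face. The additive term is necessary, up to the factor $\log m$, in the linear minimization oracle model. Linear convergence extends to problems with only one strongly convex objective and to all convex quadratic problems. An accelerated version, governed by the geometry of the whole polytope, replaces $L/\mu$ by $\sqrt{L/\mu}$ up to a logarithm that does not depend on $\epsilon$.

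\medskip\noindent
\emph{Keywords:} Multiobjective optimization, Frank--Wolfe method, Linear convergence rate, Decomposition-invariant, Oracle complexity
\end{abstract}

\section{Introduction}\label{sec:1}

In engineering design and machine learning one often wants to improve a feasible point in $m$ criteria at once. Descent methods for this task include steepest descent \cite{FS}, projected gradient \cite{DI} and conditional gradient methods \cite{AFP}. Their output is no worse than the starting point in any criterion. Minimizing a fixed weighted sum gives no such guarantee.

The conditional gradient, or Frank--Wolfe, method is useful when linear optimization over the feasible set is cheap. For one strongly convex objective on a polytope, variants with away steps converge linearly \cite{GH,LJ,PR,WPP}. Decomposition-invariant variants \cite{GM,BZ} avoid storing the iterate as a combination of vertices, and Garber \cite{Garber} recently obtained for them a rate governed by the dimension of the optimal face. For several objectives, Gon\c{c}alves, Gon\c{c}alves and Melo proved linear rates for an away-step method under an additional condition \cite{GGM1}, and for the plain method when the limit is in the relative interior \cite{GGM2}. Fan and Tang \cite[Theorem 4.2]{FT} consider any polytope $\cP$ with $m_1$ inequalities and diameter $D$. For $L$-smooth, $\mu$-strongly convex objectives, their stated rate amounts to
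\begin{equation}\label{eq:FT}
O\Big(\frac{L}{\mu}\,\frac{m_1^2\phi^2D^2}{\xi^2}\log\frac1\epsilon\Big)
\end{equation}
iterations, where $\phi$ and $\xi$ are constants of the kind used in Lemma \ref{lem:delta} below. Their bound on the number of truncated steps presumes that tight constraints stay tight, which a pairwise step does not ensure. We therefore use none of their results.

These multiobjective Frank--Wolfe methods minimize a maximum of $m$ linear functions at each iteration. This adds $m$ dense constraints to $\cP$ and can destroy the structure that made linear optimization cheap. The subproblem can be solved by a cutting-plane method over the weights \cite[Example 1]{VDJF}. That multiplies the number of linear programs by about $m\log(1/\epsilon)$, so the resulting bound is no longer a linear rate. Conditional gradient methods for functional constraints such as \cite{LRZ} have sublinear rates. Cutting planes in a small dual space have also been combined with fast gradient methods \cite{Xu}, recently without accurate inner solves \cite{FG}, but those methods are not projection-free. Cutting planes in the full space \cite{LSW} reach high accuracy, but they use $n\times n$ matrices and a number of oracle calls that grows with the dimension $n$.

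In this paper every linear program over $\cP$ has one cost vector and no coupling constraints. Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:FT} by
\begin{equation}\label{eq:ours}
O\Big((\kappa+m\log m)\log\frac1\epsilon\Big),\qquad
\kappa\le\frac{L}{\mu}\,\frac{(d^*+1)\phi^2D^2}{\xi^2},
\end{equation}
where $d^*<m_1$ is the dimension of the optimal face. The bound counts linear programs and also individual gradients, whereas each iteration in \eqref{eq:FT} needs $m$ gradients. Thus $m$ objectives cost only an additive term over the single-objective bound of \cite{Garber}. To our knowledge this is the first linear rate for the problem that uses scalar subproblems and does not depend on $n$. The main step is to carry the information about the weights from one accuracy level to the next, which avoids a term $m\log^2(1/\epsilon)$.

We then improve the hypothesis and the dependence on $L/\mu$. Theorem \ref{thm:nsc} gives linear convergence to a Pareto optimal point for a class that contains all convex quadratic problems. Theorem \ref{thm:acc} gives a rate proportional to $\sqrt{L/\mu}$, up to a logarithm, with the whole polytope in place of the optimal face. There are two costs. Each iteration solves two auxiliary convex programs, whose size is independent of $n$. Also, Theorems \ref{thm:main} and \ref{thm:nsc} evaluate the objectives in a neighborhood of $\cP$. Theorem \ref{thm:acc} evaluates them only on $\cP$.

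Sect.~\ref{sec:2} collects notation and two geometric lemmas. Sect.~\ref{sec:3} describes the algorithm. Sect.~\ref{sec:4} proves asymptotic, linear and accelerated convergence. Sect.~\ref{sec:5} gives the lower bound, and Sect.~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Norms are Euclidean, $\log$ is the natural logarithm, $\preceq$ is the componentwise order, and $\one$ is the all-ones vector. Let $\cP=\{x\in\R^n:Ax\preceq b,\ Cx=b'\}$ be a polytope with more than one point. Let $\mathcal V$ be its vertex set and $D$ a known upper bound on its diameter. We consider
\begin{equation}\label{pro}
\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t. }x\in\cP,\qquad m\ge2.
\end{equation}
A point $x\in\cP$ is \emph{weak Pareto optimal} if no $p\in\cP$ is strictly better in every objective. It is \emph{Pareto optimal} if $p\in\cP$ and $F(p)\preceq F(x)$ imply $F(p)=F(x)$. Let $\Lambda$ be the unit simplex in $\R^m$, and write $f_\lambda=\ip{\lambda}{F}$. One \emph{gradient evaluation} computes one vector $\nabla f_\lambda(x)$, so a Jacobian counts as $m$ evaluations.

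\begin{assumption}\label{ass:basic}
Each $f_j$ is convex and has an $L$-Lipschitz gradient on $\{x:\dist(x,\cP)\le D\}$.
\end{assumption}

This assumption is in force everywhere except in Sect.~\ref{sec:acc}. For $z\in\R^m$ put
\[
\sigma_z(p)=\min_{j}[z_j-f_j(p)],\qquad U(z)=\max_{p\in\cP}\sigma_z(p).
\]
The function $\sigma_z$ is concave, and $U$ is continuous and nondecreasing. The number $U(F(x))\ge0$ is the merit function of \cite{TFY}, which vanishes exactly at weak Pareto optimal points. It bounds the error $\min_j[f_j(x)-f_j(x^*)]$ used in \cite{FT}, for every $x^*\in\cP$.

\begin{definition}[\cite{PR,WPP}]
The \emph{outer facial distance} $\delta(\cF)$ of a face $\cF$ is the least distance between two disjoint nonempty faces $\mathcal G,\mathcal H$ of $\cP$ with $\mathcal G\subseteq\cF$. The \emph{inner facial distance} $\delta_0(\cF)$ is the least value of $\dist(\mathcal G,\conv(\mathcal V\setminus\mathcal G))$ over nonempty faces $\mathcal G\subseteq\cF$ with $\mathcal G\ne\cP$.
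\end{definition}

The next estimate follows the arguments of \cite{GH,BZ}.

\begin{lemma}\label{lem:delta}
Let $\xi$ be the least positive slack $b_i-a_i^\top v$ at a vertex $v$ of $\cF$. Let $\phi$ be the largest spectral norm of a matrix of linearly independent rows of $A$. Then $\delta(\cF)^{-2}\le(\dim\cF+1)\phi^2/\xi^2$.
\end{lemma}

\begin{proof}
Take $\mathcal G,\mathcal H$ as in the definition, $u\in\mathcal G$ and $v\in\mathcal H$. Write $u$ as a convex combination of at most $\dim\cF+1$ vertices of $\mathcal G$. Fix a basis among the rows of $A$ that are tight on $\mathcal H$. Each of these vertices lies outside $\mathcal H$, so it has slack at least $\xi$ in some basis row. Collect one such row per vertex in a set $I$. Then
$\xi\le\sum_{i\in I}(b_i-a_i^\top u)=\sum_{i\in I}a_i^\top(v-u)\le\sqrt{|I|}\,\phi\|u-v\|$.
\end{proof}

Identify the affine hull of $\Lambda$ isometrically with $\R^{m-1}$. For a positive definite matrix $Q$, let $\mathcal E(c,Q)=\{c+Q^{1/2}u:\|u\|\le1\}$. For a closed convex $\Gamma\subseteq\Lambda$, let $V(\Gamma)$ be the supremum of $\log\det Q$ over ellipsoids in $\Gamma$. For ellipsoids in the space of pairs $(y,\lambda)$, and a closed convex $X\subseteq\R^n\times\Lambda$, define
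\[
\omega(c,Q)=\log\det Q+n-\tr\big[(Q+cc^\top)_{yy}\big],\qquad
\Omega(X)=\sup_{\mathcal E(c,Q)\subseteq X}\omega(c,Q).
\]
The subscript selects the $n\times n$ block belonging to $y$. A \emph{center} of $X$ is the center $c$ of any ellipsoid in $X$ with $\omega(c,Q)\ge\Omega(X)-1/10$. Part (iii) below adapts the volume argument of the method of inscribed ellipsoids \cite{TKE} to this penalized volume.

\begin{lemma}\label{lem:ell}
The following statements hold.
\begin{itemize}
\item[(i)] If $X\subseteq\R^n\times\Gamma$, then $\Omega(X)\le V(\Gamma)$.
\item[(ii)] If $X\supseteq\{y:\|y-y^\circ\|\le1\}\times\Gamma$, then $\Omega(X)\ge V(\Gamma)-\|y^\circ\|^2$.
\item[(iii)] If a closed convex $X'\subseteq X$ omits a center of $X$, then $\Omega(X')\le\Omega(X)-1/8$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The projection of $\mathcal E(c,Q)$ onto the $\lambda$-space lies in $\Gamma$ and has matrix $Q_{\lambda\lambda}$. Now use Fischer's inequality $\det Q\le\det Q_{yy}\det Q_{\lambda\lambda}$ and $\log\det Q_{yy}\le\tr Q_{yy}-n$.

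(ii) Take $c_y=y^\circ$ and a block diagonal $Q$ with $Q_{yy}=I$.

(iii) Let $\mathcal E(c,Q)$ define the omitted center, and let $\mathcal E(c',Q')\subseteq X'$. Diagonalize simultaneously, so that $Q'=MM^\top$ and $Q=MT^2M^\top$ with $T=\operatorname{diag}(t_i)$ and $t_i>0$. Write $c-c'=2Mh$ and $\bar c=(c+c')/2$. Since $c\notin X'$, we have $\|h\|>1/2$.

Take a linear inequality valid on $X$, with normal $\nu$, and put $\pi=M^\top\nu$. Its slacks at $c$ and $c'$ satisfy $s\ge\|T\pi\|$ and $s'\ge\|\pi\|$. Its slack $\bar s=(s+s')/2$ at $\bar c$ therefore satisfies
\[
\bar s^2=ss'+\ip{\pi}{h}^2\ge\pi^\top(T+hh^\top)\pi,\qquad \bar s\ge\tfrac12\|(I+T)\pi\|.
\]
So $X$ contains $\mathcal E(\bar c,Q_1)$ and $\mathcal E(\bar c,Q_2)$, where $Q_1=M(T+hh^\top)M^\top$ and $Q_2=\frac14M(I+T)^2M^\top$. In the semidefinite order, both matrices $Q_i+\bar c\bar c^\top$ are at most
\[
M\big(\tfrac12(I+T^2)+hh^\top\big)M^\top+\bar c\bar c^\top=\tfrac12(Q+cc^\top+Q'+c'c'^\top).
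\]
Computing the two determinants gives
\[
\Omega(X)\ge\frac{\omega(c,Q)+\omega(c',Q')}2+\max\Big\{\log(1+h^\top T^{-1}h),\ \sum_i\log\frac{(1+t_i)^2}{4t_i}\Big\}.
\]
If all $t_i\le2$, the first entry of the maximum is at least $\log(9/8)$. Otherwise the second entry is. Hence $\omega(c',Q')\le\Omega(X)+1/10-2\log(9/8)\le\Omega(X)-1/8$.
\end{proof}

We also use John's theorem \cite{John,Ball} in the following form. A full-dimensional polytope in $\R^q$ has at most $q(q+3)/2$ defining inequalities that on their own give the same inscribed ellipsoid of maximum volume.

\section{Algorithms}\label{sec:3}

For $x\in\cP$ and $r\in(0,1]$ define
\[
\mathcal A(x,r)=\{v\in\cP:r(b-Av)\preceq b-Ax\},\qquad
\mathcal D(x,r)=\{r(u-v):u\in\cP,\ v\in\mathcal A(x,r)\}.
\]
The set $\mathcal A(x,r)$ contains $x$. For a cost vector $g\in\R^n$, the \emph{pairwise subproblem} is
\begin{equation}\label{eq:PW}
d^{PW}(x,r,g)\in\operatorname*{arg\,min}_{d\in\mathcal D(x,r)}\ip gd.
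\end{equation}
It splits into one linear program over $\cP$ and one with the same constraint matrices and two-sided bounds on $Av$. It is a decomposition-invariant form of the local oracle of Garber and Hazan \cite{GH}.

\begin{proposition}\label{prop:reach}
Every $d\in\mathcal D(x,r)$ satisfies $x+d\in\cP$ and $\|d\|\le rD$. Let $p$ lie in a face $\cF$ and let $t\in[0,1]$. If $t\le r$ or $t\|p-x\|\le r\delta(\cF)$, then $t(p-x)\in\mathcal D(x,r)$.
\end{proposition}

\begin{proof}
The first claim follows from $b-A(x+d)=(b-Ax)-r(b-Av)+r(b-Au)\succeq0$ and $Cd=0$.

For the second, assume $p\ne x$. Choose the least $\gamma\in(0,1]$ for which
\[
x=(1-\gamma)q+\gamma v,\qquad p=(1-\gamma)q+\gamma u,\qquad q,u,v\in\cP.
\]
The minimal faces containing $u$ and $v$ are disjoint. Otherwise a small weight on a common point could be moved from both $u$ and $v$ into $q$, which would reduce $\gamma$. Since $u\in\cF$, we get $\|p-x\|=\gamma\|u-v\|\ge\gamma\delta(\cF)$. So $\gamma':=t\gamma\le r$ under either hypothesis.

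As $\gamma'\le\gamma$, we can write $x=\gamma'v+(1-\gamma')x'$ with $x'\in\cP$. Define $\tilde u,\tilde v\in\cP$ by $r\tilde u=\gamma'u+(r-\gamma')x'$ and $r\tilde v=\gamma'v+(r-\gamma')x'$. Then $x=r\tilde v+(1-r)x'$, so $\tilde v\in\mathcal A(x,r)$. Finally $r(\tilde u-\tilde v)=t(p-x)$.
\end{proof}

\begin{remark}[Oracle version]\label{rem:oracle}
Suppose that $\cP$ is available only through a linear minimization oracle. Start at a vertex, and store each feasible point with its vertex weights. If $x$ has weights $\alpha$, let $\mathcal A(x,r)$ consist of the points with weights $\alpha''$ such that $r\alpha''\preceq\alpha$. Then \eqref{eq:PW} needs one oracle call and a sort, as in \cite{GH}.

Proposition \ref{prop:reach} now holds with $\delta_0$ in place of $\delta$. Following \cite{PR}, choose weights $\alpha'$ of $p$ that maximize the overlap $\sum_{v\in\mathcal V}\min\{\alpha_v,\alpha'_v\}=1-\gamma$. Let $u$ and $v$ have weights $(\alpha'-\alpha)_+/\gamma$ and $(\alpha-\alpha')_+/\gamma$. No vertex used by $v$ lies in the minimal face of $u$, since rewriting $u$ with that vertex would increase the overlap. Thus $\|u-v\|\ge\delta_0(\cF)$, and the rest of the proof is unchanged. All results of Sect.~\ref{sec:4} therefore hold for this version with $\delta_0$ in place of $\delta$.
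\end{remark}

Fix $K=\lceil16m\log(2m)\rceil$. Since $4K\le65m^2\le(2m)^5$, we have
\begin{equation}\label{eq:K}
K\ge45,\qquad 2m\log(4K)\le K,\qquad 2m\log4\le K/8.
\end{equation}

The algorithm works in \emph{phases}. Its \emph{state} $(x,z,\eta,\cS)$ consists of a point $x\in\cP$, a vector $z\succeq F(x)$, a tolerance $\eta>0$ and a finite set $\cS$ of pairs $(d,s)\in\R^n\times\R^m$. Let $J$ be the Jacobian of $F$ at $x$, and put
\[
R=\sqrt{K\eta/L},\qquad r=\min\{1,R/D\},
\]
\[
\Gamma_t(\cS)=\{\lambda\in\Lambda:\ip{\lambda}{Jd-s}\ge-tK\eta\ \text{ for all }(d,s)\in\cS\}.
\]
The sets $\Gamma_t(\cS)$ record which weights are still of interest. The state is \emph{admissible} if $\Gamma_2(\cS)\ne\emptyset$ and every pair satisfies
\begin{equation}\label{eq:adm}
x+d\in\cP,\qquad\|d\|\le R,\qquad0\preceq s\preceq z-F(x).
\end{equation}

During a phase we keep a \emph{bundle} $\cB$ of triples $(d_i,s_i,w_i)$, where $(d_i,s_i)$ satisfies \eqref{eq:adm} and $\|w_i\|\le rD$. The vector $d_i$ comes from \eqref{eq:PW}, and $w_i$ comes from a gradient step. A similar splitting is used in nonsmooth projection-free methods \cite{AN}. We define $\Gamma_t(\cB)$ from the pairs $(d_i,s_i)$, and put
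\[
\zeta_i=F(x+w_i)-F(x)+J(d_i-w_i)-s_i,\qquad
h_i(y,\lambda)=\ip{\lambda}{\zeta_i}+\frac\eta R\ip{y}{d_i-w_i}.
\]
We look for a common descent direction by solving the quadratic program
\begin{equation}\label{eq:master}
\vartheta(\cB)=\min_{\alpha\succeq0,\ \sum_i\alpha_i=1}\ \max_j\Big(\sum_i\alpha_i\zeta_i\Big)_j+\frac L2\Big\|\sum_i\alpha_i(d_i-w_i)\Big\|^2.
\end{equation}
If this gives too little descent, the next cost vector is taken from a center of
\[
X(\cB)=\{(y,\lambda)\in\R^n\times\Gamma_3(\cB):h_i(y,\lambda)\ge-4\eta\ \text{ for all }i\}.
\]

Algorithm \ref{alg:main} has two update rules for $z$. Rule (a) requires $z^0=F(x^0)$ and makes every objective decrease monotonically. Rule (b) allows any $z^0\succeq F(x^0)$ and minimizes the Chebyshev function
\[
\Phi(x)=\max_j[f_j(x)-z^0_j],\qquad\Phi^*=\min_{\cP}\Phi.
\]
The \emph{standard start} is $(x^0,z^0,\Delta,\emptyset)$, where
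\[
G=\max_j\|\nabla f_j(x^0)\|+LD,\qquad\Delta=\|z^0-F(x^0)\|_\infty+2GD.
\]
It is admissible. Since $G$ bounds all gradients on $\cP$, it also satisfies $U(z^0)\le\Delta$.

\begin{algorithm}[ht]
\caption{Pairwise Frank--Wolfe Algorithm with Scalar Subproblems}\label{alg:main}
\begin{algorithmic}[1]
\State Input: an admissible state $(x^0,z^0,\eta_0,\cS_0)$ with $U(z^0)\le\eta_0$.
\For{$k=0,1,\dots$}
\State Run Algorithm \ref{alg:phase} from $(x^k,z^k,\eta_k,\cS_k)$, and let $\cB$ be the returned bundle.
\State By John's theorem, select a set $\cS'$ of at most $m^2$ pairs of $\cB$ with $V(\Gamma_3(\cS'))=V(\Gamma_3(\cB))$.
\State $\cS_{k+1}=\{(d/4,s/4):(d,s)\in\cS'\}$.
\If{the phase was a descent phase}
\State $x^{k+1}=x^k+\bar d/2$ and $\eta_{k+1}=\eta_k$.
\State Rule (a): $z^{k+1}=F(x^{k+1})$.\quad Rule (b): $z^{k+1}=z^k-\frac{\eta_k}2\one$.
\Else
\State $x^{k+1}=x^k$, $z^{k+1}=z^k$ and $\eta_{k+1}=\eta_k/4$.
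\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{One Phase from the State $(x,z,\eta,\cS)$}\label{alg:phase}
\begin{algorithmic}[1]
\State $\cB=\{(0,0,0)\}\cup\{(d,s,0):(d,s)\in\cS\}$ and $w=0$.
\While{fewer than $K$ steps have been accepted}
\State Solve \eqref{eq:master}, with solution $\alpha$, and put $\bar d=\sum_i\alpha_id_i$.
\If{$\vartheta(\cB)\le-\eta$}
\State Delete the last cut from $\cB$, if there is one. \Return \emph{descent phase}, $\bar d$, $\cB$.
\EndIf
\State Take a center $(y,\lambda)$ of $X(\cB)$. Put $g=J^\top\lambda+\frac\eta Ry$ and $d=d^{PW}(x,r,g)$.\label{line:inner}
\State Let $w^+$ be the projection of $w-\frac1L(\nabla f_\lambda(x+w)-g)$ onto $\{w':\|w'\|\le rD\}$.
\If{$f_\lambda(x+w^+)-\ip\lambda z+\ip{g}{d-w^+}<-4\eta$}\label{line:test}
\State \emph{Cut}: add $(d,z-F(x),w^+)$ to $\cB$.
\Else
\State \emph{Accepted step}: $w=w^+$.
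\EndIf
\EndWhile
\State \Return \emph{null phase}, $\cB$.
\end{algorithmic}
\end{algorithm}

An \emph{inner iteration} is a pass through the loop that reaches line \ref{line:inner} of Algorithm \ref{alg:phase}. It uses one pairwise subproblem, one gradient evaluation and one value of $F$. Each phase also needs $F(x)$ and $J$. \emph{Level} $\ell$ consists of the phases with $\eta_k=4^{-\ell}\eta_0$.

\begin{remark}
By the proof of Lemma \ref{lem:amort} below, a bundle at level $\ell$ has $O(m^2+m\ell)$ elements under the standard start. The set $X(\cB)$ depends on $y$ only through its projection onto the span of the vectors $d_i-w_i$. By Fischer's inequality, we may take $c=0$ and $Q=I$ on the orthogonal complement. In the variables $(c,Q^{1/2})$, finding a center is a concave maximization under second-order cone constraints, needed only to accuracy $1/10$. So the sizes of both auxiliary programs are independent of $n$, and the work to form them is linear in $n$.
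\end{remark}

\section{Convergence Analysis}\label{sec:4}

We first show that a phase costs $O(K)$ inner iterations on average. We then show that a level has $O(1+\kappa/K)$ phases. The product of these two bounds is the additive bound \eqref{eq:ours}.

\subsection{Asymptotic Convergence}

\begin{lemma}\label{lem:phase}
Consider a phase started from an admissible state.
\begin{itemize}
\item[(i)] In a descent phase, $2F(x+\bar d/2)\preceq F(x)+z-\eta\one$.
\item[(ii)] In a null phase, $\sigma_z(x+d')\le5\eta$ for every $d'\in\mathcal D(x,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\bar w=\sum_i\alpha_iw_i$. Convexity and \eqref{eq:adm} give $\sum_i\alpha_i\zeta_i\succeq F(x+\bar w)-z+J(\bar d-\bar w)$. The points $x+\bar w$ and $x+\bar d-\bar w$ are within distance $D$ of $\cP$. Hence
\begin{align*}
2F(x+\bar d/2)&\preceq F(x+\bar w)+F(x+\bar d-\bar w)\\
&\preceq F(x+\bar w)+F(x)+J(\bar d-\bar w)+\tfrac L2\|\bar d-\bar w\|^2\one
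\preceq F(x)+z+\vartheta(\cB)\one.
\end{align*}

(ii) At an accepted step, $w^+$ is a projected gradient step for the convex $L$-smooth function $\psi(w)=f_\lambda(x+w)-\ip\lambda z-\ip gw$. Since $\|d'\|\le rD$, the standard inequality for such a step gives
\[
\psi(w^+)\le\psi(d')+\tfrac L2\big(\|w-d'\|^2-\|w^+-d'\|^2\big).
\]
Also $\ip gd\le\ip g{d'}$ and $\psi(d')+\ip g{d'}\le-\sigma_z(x+d')$. Thus
\[
-4\eta\le\psi(w^+)+\ip gd\le-\sigma_z(x+d')+\tfrac L2\big(\|w-d'\|^2-\|w^+-d'\|^2\big).
\]
The vector $w$ starts at $0$ and changes only at accepted steps. Summing over these $K$ steps gives $K\sigma_z(x+d')\le4K\eta+LR^2/2\le5K\eta$.
\end{proof}

If $\lambda^\circ\in\Gamma_2$ and $t\ge1$, then $(1-1/t)\lambda^\circ+\Gamma_t/t\subseteq\Gamma_3$. Hence
\begin{equation}\label{eq:dil}
V(\Gamma_t)\le V(\Gamma_3)+2m\log t\qquad\text{whenever }\Gamma_2\ne\emptyset.
\end{equation}
Put $B=D\max_j\|\nabla f_j(x)\|+\|z-F(x)\|_\infty$. Under \eqref{eq:adm}, $\Gamma_t=\Lambda$ for $t\ge B/\eta$. So the \emph{potential} $W=V(\Lambda)-V(\Gamma_3)$ of an admissible state satisfies
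\begin{equation}\label{eq:W}
0\le W\le2m\log\max\{1,B/\eta\}.
\end{equation}

\begin{lemma}\label{lem:sandwich}
If $\vartheta(\cB)>-\eta$, then $\Gamma_2(\cB)\ne\emptyset$ and
\[
V(\Gamma_3(\cB))-3K\le\Omega(X(\cB))\le V(\Gamma_3(\cB)).
\]
\end{lemma}

\begin{proof}
The upper bound is Lemma \ref{lem:ell}(i). Write the maximum in \eqref{eq:master} as a maximum over $\Lambda$, and let $(\alpha,\lambda^\circ)$ be a saddle point. Put $e=\sum_i\alpha_i(d_i-w_i)$. Optimality in $\alpha$ gives
\[
\ip{\lambda^\circ}{\zeta_i}+L\ip{e}{d_i-w_i}\ge\vartheta(\cB)+\tfrac L2\|e\|^2\qquad\text{for all }i.
\]
The zero triple gives $L\|e\|^2\le2\eta$. So $y^\circ=LRe/\eta$ satisfies $\|y^\circ\|^2\le2K$ and $h_i(y^\circ,\lambda^\circ)\ge-\eta$ for all $i$. By smoothness and \eqref{eq:K}, every $\lambda\in\Lambda$ satisfies
\[
|h_i(y^\circ,\lambda)-\ip{\lambda}{Jd_i-s_i}|\le\tfrac L2R^2+2\sqrt{2K}\,\eta\le K\eta.
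\]
It follows that $\lambda^\circ\in\Gamma_2(\cB)$, and that $h_i(y^\circ,\cdot)\ge-4K\eta$ on $\Gamma_3(\cB)$. Hence $h_i(y^\circ,\cdot)\ge-2\eta$ on
\[
\Gamma'=\Big(1-\frac1{4K}\Big)\lambda^\circ+\frac1{4K}\Gamma_3(\cB)\subseteq\Gamma_3(\cB).
\]
Moving $y$ by at most $1$ changes $h_i$ by at most $2\eta$. Thus $X(\cB)\supseteq\{y:\|y-y^\circ\|\le1\}\times\Gamma'$. Lemma \ref{lem:ell}(ii) gives $\Omega(X(\cB))\ge V(\Gamma_3(\cB))-2m\log(4K)-2K$, and \eqref{eq:K} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:amort}
Every phase of Algorithm \ref{alg:main} terminates, and every state is admissible. If $W_k$ is the potential of the $k$th state, then phase $k$ has at most $28K+8(W_{k+1}-W_k)$ inner iterations.
\end{lemma}

\begin{proof}
Suppose that the $k$th state is admissible. New triples satisfy \eqref{eq:adm} by Proposition \ref{prop:reach}. Let $\cB_0\subset\cB_1\subset\cdots$ be the successive bundles of the phase with $\vartheta>-\eta$. Their centers exist by Lemma \ref{lem:sandwich} and \eqref{eq:W}. The left side of the test in line \ref{line:test} equals $h_i(y,\lambda)$ for the new triple, so each cut removes the center. Lemmas \ref{lem:ell}(iii) and \ref{lem:sandwich} give
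\begin{equation}\label{eq:cuts}
q\le24K+8\big(V(\Gamma_3(\cS_k))-V(\Gamma_3(\cB_q))\big)
\end{equation}
for each such bundle $\cB_q$. The right side is bounded by \eqref{eq:W}, so the phase terminates.

The returned bundle $\cB$ is the last $\cB_q$, and at most $q+1$ cuts were made. The only exception is a phase with no inner iteration. It returns its initial bundle, for which \eqref{eq:cuts} holds with $q=0$. In both cases $\Gamma_2(\cS')\supseteq\Gamma_2(\cB)\ne\emptyset$.

Write $\Gamma_t^+$ for the sets of the next state. After a null phase, \eqref{eq:adm} is preserved and $\Gamma_t^+=\Gamma_t(\cS')$.

After a descent phase, $x^{k+1}+d/4$ is a convex combination of $x^k$, $x^k+\bar d$ and $x^k+d$, so it is feasible. Under rule (a), all vectors $s$ are zero. Under rule (b), Lemma \ref{lem:phase}(i) gives $z^{k+1}-F(x^{k+1})\succeq\frac12(z^k-F(x^k))$. Thus \eqref{eq:adm} is preserved. The change of Jacobian alters $\ip{\lambda}{Jd}$ by at most $LR^2/2=K\eta_k/2$. Hence $\Gamma_2(\cS')\subseteq\Gamma_2^+$ and $\Gamma_3^+\subseteq\Gamma_{13}(\cS')$.

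In both cases the next state is admissible. By \eqref{eq:dil} and \eqref{eq:K}, $V(\Gamma_3^+)\le V(\Gamma_3(\cB))+K/4$. So \eqref{eq:cuts} bounds the number of cuts by $1+26K+8(W_{k+1}-W_k)$. There are at most $K$ accepted steps.
\end{proof}

\begin{theorem}\label{thm:asym}
The vectors $z^k$ decrease to a limit $z^\infty$ with $U(z^\infty)=0$. The set
\[
X^*=\{p\in\cP:F(p)\preceq z^\infty\}
\]
contains every limit point of $\{x^k\}$ and consists of weak Pareto optimal points of Problem \eqref{pro}. Under rule (b), $X^*$ is the set of minimizers of $\Phi$ on $\cP$. If all $f_j$ are strongly convex on $\cP$, then $X^*$ is a single Pareto optimal point.
\end{theorem}

\begin{proof}
A descent phase lowers every entry of $z$ by at least $\eta/2$, and $z^k\succeq F(x^k)$ is bounded below. So each level ends with a null phase, and $z^k$ converges. At a null phase, concavity and $\sigma_z(x)\ge0$ give $r\sigma_z(p)\le\sigma_z(x+r(p-x))$ for all $p\in\cP$. By Proposition \ref{prop:reach} and Lemma \ref{lem:phase}(ii),
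\begin{equation}\label{eq:null}
U(z)\le5\eta/r=5\max\{\eta,\ D\sqrt{L\eta/K}\}.
\end{equation}
Hence $U(z^\infty)=0$, and $X^*$ is the set of maximizers of $\sigma_{z^\infty}$ on $\cP$. It contains the limit points because $F(x^k)\preceq z^k$. For $p\in X^*$ we have $U(F(p))\le U(z^\infty)=0$. Under rule (b), $\sigma_{z^\infty}+\Phi$ is constant. Under strong convexity the maximizer is unique. It is Pareto optimal, because any point that dominates it also lies in $X^*$.
\end{proof}

\subsection{Linear Convergence}

\begin{assumption}\label{ass:growth}
For some $\mu>0$, one of the following holds.
\begin{itemize}
\item[(a)] Rule (a) is used, and each $f_j$ is $\mu$-strongly convex on $\cP$.
\item[(b)] Rule (b) is used, and $\Phi(x)-\Phi^*\ge\frac\mu2\dist(x,X^*)^2$ for all $x\in\cP$.
\end{itemize}
\end{assumption}

The inequality in (b) holds in particular when all objectives are $\mu$-strongly convex. Let $\cF^*$ be the smallest face containing $X^*$, let $d^*=\dim\cF^*$, and put
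\[
\delta=\delta(\cF^*),\qquad\kappa=\frac{LD^2}{\mu\delta^2}.
\]
Lemma \ref{lem:delta} gives the bound on $\kappa$ in \eqref{eq:ours}. Algorithm \ref{alg:main} uses neither $\mu$ nor $\delta$.

\begin{lemma}\label{lem:level}
Let Assumption \ref{ass:growth} hold. At each null phase, some $p\in X^*$ satisfies
\begin{equation}\label{eq:level}
\sigma_z(p)\le(10+50\kappa/K)\,\eta.
\end{equation}
In case (b) the left side equals $U(z)$. Every level has at most $81+400\kappa/K$ phases.
\end{lemma}

\begin{proof}
Let $p$ be the point of $X^*$ nearest to $x$, and let $\rho=\|p-x\|$. Put $\bar t=R\delta/(D\rho)$, with $\bar t=\infty$ if $\rho=0$. Proposition \ref{prop:reach} applies to every $t\in[0,\min\{1,\bar t\}]$, whether $r=1$ or $r=R/D$. For these $t$, Lemma \ref{lem:phase}(ii) gives $\sigma_z(x+t(p-x))\le5\eta$.

In case (a), take $t=\min\{1/2,\bar t\}$. Strong concavity gives $t\sigma_z(p)+\frac\mu4t\rho^2\le5\eta$. Therefore
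\[
\sigma_z(p)\le10\eta+\frac{5\eta D\rho}{R\delta}-\frac\mu4\rho^2
\le10\eta+\frac{25\eta^2D^2}{\mu R^2\delta^2}=\Big(10+\frac{25\kappa}K\Big)\eta.
\]

In case (b), $\sigma_z+\Phi$ is constant and $\sigma_z(x)\ge0$. So $\sigma_z(p)=U(z)\ge\Phi(x)-\Phi^*\ge\mu\rho^2/2$. Take $t=\min\{1,\bar t\}$. Concavity gives $tU(z)\le5\eta$. If $t=1$, we are done. Otherwise $U(z)\le5\eta D\sqrt{2U(z)/\mu}/(R\delta)$, which gives $U(z)\le50\kappa\eta/K$. This proves \eqref{eq:level}.

Each descent phase of the next level lowers $\sigma_z(p)$ by at least $\eta/8$. This quantity stays nonnegative because $p\in X^*$. So the next level has at most $80+400\kappa/K$ descent phases. Level $0$ has at most two, since $U(z^0)\le\eta_0$. Each level has one null phase.
\end{proof}

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg:main} from the standard start, and let Assumption \ref{ass:growth} hold. Then $\{x^k\}$ converges to a point $x^*\in X^*$, which is Pareto optimal if the objectives are strongly convex. Let $N_k$ be the number of gradient evaluations made before phase $k$. This number also bounds the number of pairwise subproblems and of values of $F$. With $\varrho=2^{-1/(12000(\kappa+K))}$,
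\[
U(F(x^k))\le20\Delta\,\varrho^{N_k},\qquad
\|x^k-x^*\|\le800\Big(1+\frac\kappa K\Big)\sqrt{\frac{K\Delta}L}\;\varrho^{N_k}.
\]
In particular, for $\epsilon\le\Delta$, a point with $F(x^k)\preceq z^0$ and $U(F(x^k))\le\epsilon$ is reached after
\[
O\Big((\kappa+m\log m)\log\frac{2\Delta}\epsilon\Big)
\]
pairwise subproblems and gradient evaluations. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let phase $k$ belong to level $\ell$, so that $\ell\le k$. Since $z^k\preceq z^0$, we have $B\le\Delta$ throughout. By \eqref{eq:W} and \eqref{eq:K}, $8W_k\le K\ell$. Summing Lemma \ref{lem:amort} and applying Lemma \ref{lem:level} gives
\[
N_k\le mk+28Kk+K\ell\le30Kk\le12000(\kappa+K)(\ell+1).
\]
Hence $2^{-\ell}\le2\varrho^{N_k}$.

Since $LD^2\le\Delta$, inequality \eqref{eq:null} at the last null phase gives $U(F(x^k))\le U(z^k)\le10\Delta2^{-\ell}$. This also holds for $\ell=0$. A step at level $\ell'$ has length at most $2^{-\ell'-1}\sqrt{K\Delta/L}$. By Lemma \ref{lem:level}, the steps from phase $k$ on have total length at most $400(1+\kappa/K)2^{-\ell}\sqrt{K\Delta/L}$. So the sequence converges and both estimates hold. For the last claim, take the first phase of level $\lceil\log_2(10\Delta/\epsilon)\rceil$.
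\end{proof}

We now drop strong convexity. Suppose that, for some matrix $M$,
\begin{equation}\label{eq:struct}
f_j(x)=g_j(Mx)+\ip{c_j}{x},\qquad\text{and}\qquad\textstyle\sum_jg_j\text{ is strongly convex on }M\cP,
\end{equation}
where each $g_j$ is convex and differentiable. With $M=I$, this covers problems in which just one objective is strongly convex. By stacking matrices, it covers objectives $\hat g_j(M_jx)+\ip{c_j}x$ with $\hat g_j$ strongly convex on $M_j\cP$. These include all linear, convex quadratic and logistic objectives. We combine an augmented Chebyshev function \cite{SC} with the use of Hoffman's bound familiar from one objective \cite{BS}.

\begin{theorem}\label{thm:nsc}
Let \eqref{eq:struct} hold, and suppose that $x^0$ is not weak Pareto optimal. Run Algorithm \ref{alg:main} from the standard start with $z^0=F(x^0)$ until the first descent phase. Let $\hat\eta$ be its tolerance and $\hat x$ the new point. Put
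\[
\tilde f_j=f_j+\frac{\hat\eta}{m\Delta}\sum_{i=1}^mf_i.
\]
Restart with rule (b), objectives $\tilde F$ and constant $2L$, using the standard start at $\hat x$ with $z^0=\tilde F(\hat x)$. Then all iterates satisfy $F(x^k)\preceq F(x^0)$, and they converge to a Pareto optimal point of Problem \eqref{pro}. The bounds of Theorem \ref{thm:main} hold for the second run, with some $\mu>0$ that depends on the problem and on $x^0$.
\end{theorem}

\begin{proof}
A descent phase occurs by \eqref{eq:null}, since $U(F(x^0))>0$. As $\hat\eta\le\Delta=2GD$, the gradients of the $\tilde f_j$ are $2L$-Lipschitz. Each iterate $x$ of the second run has $\tilde F(x)\preceq\tilde F(\hat x)$. Therefore
$f_j(x)\le f_j(\hat x)+\hat\eta GD/\Delta\le f_j(x^0)$, by Lemma \ref{lem:phase}(i).

Let $\Phi$ and $X^*$ refer to the second run. If $F(p)\preceq F(x)$ and $F(p)\ne F(x)$, then $\Phi(p)<\Phi(x)$. So $X^*$ consists of Pareto optimal points.

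It remains to verify Assumption \ref{ass:growth}(b). Fix $\bar x\in X^*$, and let $\Psi$ be the maximum of the linearizations at $\bar x$ of the functions $\tilde f_j-\tilde f_j(\hat x)$. The convex functions $\Psi$ and $\Phi$ have the same value and directional derivatives at $\bar x$. Hence $\Psi\ge\Phi^*$ on $\cP$. By \eqref{eq:struct}, there is $\nu>0$ such that
\[
\Phi(x)\ge\Psi(x)+\nu\|M(x-\bar x)\|^2\qquad(x\in\cP),
\]
with equality when $Mx=M\bar x$. Thus $X^*$ is the polyhedron $\{x\in\cP:Mx=M\bar x,\ \Psi(x)\le\Phi^*\}$. Hoffman's theorem \cite{Hoffman} says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. So there are constants $H,H'$ such that, for $x\in\cP$,
\[
\dist(x,X^*)\le H\big(\|M(x-\bar x)\|+\Psi(x)-\Phi^*\big)\le H'\sqrt{\Phi(x)-\Phi^*}.
\]
The last step uses that $\Phi$ is bounded on $\cP$.
\end{proof}

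\subsection{Accelerated Linear Convergence}\label{sec:acc}

In this subsection we assume only that each $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient on $\cP$. The outer loop is a form of Nesterov's scheme for minimax problems \cite{Nesterov}. Its subproblems are solved inexactly, as in conditional gradient sliding \cite{LZ,VDJF}, and from warm starts, as in \cite{LMH}. The additional point here is that the set $\cS$ remains useful when the subproblem changes.

Let $\Phi(x)=\max_j[f_j(x)-f_j(x^0)]$. Its unique minimizer $x^*$ on $\cP$ is Pareto optimal, and $F(x^*)\preceq F(x^0)$. Suppose that $\mu$ and a number $\chi\ge D^2/\delta(\cP)^2$ are known. Note that $\chi\ge1$. Put
\[
\tau=\sqrt{\mu/L},\quad\beta=\mu/\tau,\quad\Delta=2GD,\quad
H_i=\Delta(1-\tau/4)^i,\quad\bar\ell=8+\lceil\log_4(\chi/\tau^4)\rceil.
\]
Given $p_i,v_i\in\cP$, define quadratics on $\R^n$ with Hessian $\beta I$ by
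\begin{equation}\label{eq:model}
q^i_j(v)=f_j(p_i)-f_j(x^0)+\ip{\nabla f_j(p_i)}{v-p_i}+\frac\beta2\big(\tau\|v-p_i\|^2+(1-\tau)\|v-v_i\|^2\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated Version}\label{alg:acc}
\begin{algorithmic}[1]
\State $\bar x_0=v_0=x^0$, $z=0$, $\cS=\emptyset$.
\For{$i=0,1,\dots$}
\State Put $p_i=(\bar x_i+\tau v_i)/(1+\tau)$ and form the objectives $q^i$ in \eqref{eq:model}.
\State Run $\bar\ell$ levels of Algorithm \ref{alg:main} on $q^i$, with rule (b) and constant $\beta$, from $(v_i,z,70H_i/\tau^3,\cS)$.
\State Let $v_{i+1}$, $z$ and $\cS$ be the point, vector and set of the final state.
\State Put $\bar x_{i+1}=(1-\tau)\bar x_i+\tau v_{i+1}$, and replace $z$ by $z+8H_i\tau^{-2}\one$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
Algorithm \ref{alg:acc} evaluates $F$ and its Jacobian only on $\cP$. Its iterates satisfy
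\[
\max\Big\{U(F(\bar x_i)),\ \frac\mu2\|\bar x_i-x^*\|^2\Big\}\le\Phi(\bar x_i)-\Phi^*\le H_i.
\]
It reaches accuracy $\epsilon\le\Delta$ with $O(\sqrt{L/\mu}\log(2\Delta/\epsilon))$ Jacobians and
\[
O\Big(\sqrt{\frac L\mu}\,(\chi+m\log m)\,\log\frac{2\chi L}\mu\,\log\frac{2\Delta}\epsilon\Big)
\]
pairwise subproblems. The implied constants are absolute.
\end{theorem}

\begin{proof}
The first inequality follows from $F(x)\preceq F(x^0)+\Phi(x)\one$ and from strong convexity. Put
\[
E_i=\Phi(\bar x_i)-\Phi^*+\tfrac\mu2\|v_i-x^*\|^2,\qquad Q^i=\max_jq_j^i,\qquad c_i=(1-\tau)v_i+\tau p_i.
\]
Write $\sigma^i_z$ and $U^i$ for the functions $\sigma_z$ and $U$ belonging to $q^i$. We show by induction that $E_i\le H_i$ and that run $i$ starts from a valid input of Algorithm \ref{alg:main}. Both claims hold for $i=0$, because $E_0\le GD+\mu D^2/2$, $q^0(v_0)=0$ and $U^0(0)\le GD$.

\emph{Contraction.} Run $i$ satisfies Assumption \ref{ass:growth}(b) with $\kappa\le\chi$. By Lemma \ref{lem:level}, it ends with
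\[
U^i(z)\le12\chi\cdot4^{1-\bar\ell}\cdot70H_i/\tau^3\le\tau H_i/8.
\]
Since $z$ is a multiple of $\one$, it follows that $Q^i(v_{i+1})\le\min_\cP Q^i+\tau H_i/8$. Compare with the point $v_{i+1}+\frac\tau4(x^*-v_{i+1})$ and use $\beta$-strong convexity. This gives
\[
Q^i(v_{i+1})+\Big(1-\frac\tau4\Big)\frac\beta2\|v_{i+1}-x^*\|^2\le Q^i(x^*)+\frac{H_i}2
\le\Phi^*+(1-\tau)\frac\beta2\|v_i-x^*\|^2+\frac{H_i}2.
\]
Next, $\bar x_{i+1}-p_i=\tau(v_{i+1}-c_i)$ and $L\tau^2=\tau\beta=\mu$. Apply smoothness at $p_i$, and then convexity of $f_j$ and of the squared norm. We obtain $\Phi(\bar x_{i+1})\le(1-\tau)\Phi(\bar x_i)+\tau Q^i(v_{i+1})$. Together these inequalities give
\[
(1-\tau/4)E_{i+1}\le(1-\tau)E_i+\tau H_i/2\le(1-\tau/4)^2H_i.
\]
So $E_{i+1}\le H_{i+1}$.

\emph{Change of subproblem.} Put $\rho=\sqrt{2H_i/\mu}$. The points $\bar x,v,p,c$ with index $i$ or $i+1$ all lie within distance $\rho$ of $x^*$. We have $\nabla q_j^i(v)=\nabla f_j(p_i)+\beta(v-c_i)$ and $\beta\le L$. So the affine function $q_j^{i+1}-q_j^i$ has gradient of norm at most $4L\rho$. At $v_{i+1}$ both quadratics are within $2L\rho^2$ of $f_j(v_{i+1})-f_j(x^0)$, so they differ by at most $4L\rho^2=8H_i/\tau^2$.

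Let $\eta$ be the final tolerance of run $i$, and let $\eta^+=70H_{i+1}/\tau^3$. Then
\[
2\le\eta^+/\eta\le4^{\bar\ell},\qquad\eta^+\ge50H_i/\tau^3=25L^2\rho^2/\beta.
\]
The new vector $z^+=z+4L\rho^2\one$ and the larger tolerance preserve \eqref{eq:adm}. The change of Jacobian alters $\ip\lambda{Jd}$ by at most $4L\rho\sqrt{K\eta^+/\beta}\le K\eta^+$. Hence the new sets satisfy $\Gamma_2\subseteq\Gamma_2^+$ and $\Gamma_3^+\subseteq\Gamma_{4\eta^+/\eta}$. So the new state is admissible. By \eqref{eq:dil} and \eqref{eq:K}, the potential drops by at most $K(\bar\ell+1)/8$.

For $p\in\cP$, strong concavity at the midpoint of $p$ and $v_{i+1}$ gives $\sigma_z^i(p)\le2U^i(z)-\frac\beta4\|p-v_{i+1}\|^2$. Therefore
\[
U^{i+1}(z^+)\le8L\rho^2+2U^i(z)+\max_{t\ge0}\Big(4L\rho t-\frac\beta4t^2\Big)\le\frac{25L^2\rho^2}\beta\le\eta^+.
\]
This completes the induction.

\emph{Counting.} By Lemma \ref{lem:level}, the first $I$ runs contain at most $I\bar\ell(81+400\chi/K)$ phases. On $\cP$, the gradients of the $q_j^i$ have norm at most $2G$, and $|q_j^i-q_{j'}^i|\le4GD$. So $B\le6GD+U^{I-1}(z)\le4\Delta$ at the end of the last run. By \eqref{eq:W}, the final potential is at most $K(\bar\ell+I)/8$. Sum Lemma \ref{lem:amort} over all phases, and add eight times the drops of the potential between runs. The total is $O(I\bar\ell(\chi+K))$ inner iterations. Finally take $I=\lceil(4/\tau)\log(2\Delta/\epsilon)\rceil$.
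\end{proof}

\begin{remark}
Let the $f_j$ be merely convex, and let $\epsilon\le LD^2$. Apply Theorem \ref{thm:acc} to the objectives $f_j+\frac{\epsilon}{2D^2}\|\cdot-x^0\|^2$. This gives $U(F(x))\le2\epsilon$ after $O((\chi+m)\sqrt{LD^2/\epsilon})$ pairwise subproblems, up to logarithmic factors. On a fixed polytope, the convex rate $O(1/k)$ stated in \cite{FT} thus improves to $O(1/k^2)$ up to logarithms. Unlike $\kappa$, the constant $\chi$ generally grows with $\dim\cP$.
\end{remark}

\section{Lower Bound}\label{sec:5}

We show that the term $m\log(1/\epsilon)$ is needed even when $\kappa$ is bounded. Consider the class of problems with $L=\mu=1$, $D=2$ and $\|\nabla f_j(x^0)\|\le1$ in which $x^0$ is a vertex and the minimizer of $\max_j[f_j-f_j(x^0)]$ lies in a face with $\delta_0\ge1/\sqrt2$. On this class, the oracle version of Algorithm \ref{alg:main} (Remark \ref{rem:oracle}) with rule (b) and $z^0=F(x^0)$ has $\kappa\le8$ and $\Delta\le12$. It therefore needs $O(m\log m\log(1/\epsilon))$ oracle calls. The proof below adapts the resisting oracle of Nemirovski and Yudin \cite{NY}.

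\begin{theorem}\label{thm:lower}
Let $T\ge1$ be an integer. Consider a deterministic method that knows $F$ and $x^0$ and accesses $\cP$ through at most $N=(m-1)T$ calls to a linear minimization oracle. Suppose that on every problem of the class it returns $\hat x\in\cP$ with $F(\hat x)\preceq F(x^0)$. Then on some problem of the class, $U(F(\hat x))\ge81^{-T}/(32m^2)$.
\end{theorem}

\begin{proof}
Write $x=(\zeta,o)\in\R^m\times\R^{2N+2}$. Let $x^0=(0,o_0)$ with $\|o_0\|=1$, and let $f_j(x)=\zeta_j+\frac12\|x-x^0\|^2$. We may assume that exactly $N$ queries are made. Divide them into $T$ rounds of $m-1$ queries. Put $h_k=3^{-k}/(2m)$, and put $c_{0,i}=h_0$ for $i<m$.

\emph{The answers.} Suppose that query $t$ falls in round $k$ and has first block $a\in\R^m$. Put $\bar a=\sum_ja_j$. Among the indices $i<m$ for which $c_{k,i}$ is still undefined, choose one that maximizes $|a_i-c_{k-1,i}\bar a|$. Set $c_{k,i}=c_{k-1,i}\pm2h_k$, with the sign for which
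\[
|a_i-c_{k,i}\bar a|=|a_i-c_{k-1,i}\bar a|+2h_k|\bar a|.
\]
Create the two vectors $3^{-k}(h_k\one\pm(e_i-c_{k,i}\one))$, where $e_i$ is the $i$th coordinate vector. Let $\zeta^t$ minimize $\ip a\cdot$ among all vectors created so far. Choose a unit vector $o_t$ orthogonal to $o_0,\dots,o_{t-1}$ and to the second blocks of the first $t$ queries. Put $v_t=(\zeta^t,o_t)$, and answer with the best of $x^0,v_1,\dots,v_t$.

At the end, put $\epsilon_0=3^{-T}h_T$ and $v^*=(-\epsilon_0\one,o^*)$. Here $o^*$ is a unit vector orthogonal to $o_0,\dots,o_N$ and to the second blocks of all queries. Define
\[
\cP_0=\conv\{x^0,v_1,\dots,v_N\},\qquad\cP_1=\conv(\cP_0\cup\{v^*\}).
\]
For each $i$, the intervals $[c_{k,i}-h_k,c_{k,i}+h_k]$ are nested and lie in $[0,1/m]$. So the first blocks of all vertices have norm at most $1/3$, and both simplices have diameter at most $2$. The second blocks are orthonormal, so every vertex and every edge has $\delta_0\ge1/\sqrt2$.

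\emph{Consistency.} For query $t$, let $Y$ be the largest value of $|a_i-c_{k,i}\bar a|$ among the indices treated so far in round $k$. Then $Y\ge2h_k|\bar a|$ and
\[
\ip a{\zeta^t}\le3^{-k}(h_k\bar a-Y)\le-3^{-k}Y/2.
\]
By the choice of $i$, the indices treated later in round $k$ also have $|a_i-c_{k,i}\bar a|\le Y$. Their vectors therefore have value at least $3^{-k}(h_k\bar a-Y)$. By nesting, the vectors of later rounds have value at least $-3^{-k-1}(Y+h_k|\bar a|)\ge-3^{-k}Y/2$. Also $-\epsilon_0\bar a\ge-3^{-k}Y/2$. The second blocks of $v_t$ and of all later vertices are orthogonal to that of query $t$. Hence every answer is correct for both $\cP_0$ and $\cP_1$.

\emph{The output.} Define $\lambda\in\Lambda$ by $\lambda_i=c_{T,i}$ for $i<m$. Nesting gives $\ip\lambda{\zeta^t}\ge0$ for all $t$. Thus $f_\lambda(x)\ge\frac12\|x-x^0\|^2$ on $\cP_0$. So this problem belongs to the class, and the method must return $x^0$. It then returns $x^0$ on $\cP_1$ as well.

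Put $\gamma=\epsilon_0/\|v^*-x^0\|^2\in(0,1)$ and $x^*=x^0+\gamma(v^*-x^0)$. Then
\[
\ip{\nabla f_\lambda(x^*)}{v^*-x^0}=0,\qquad
\ip{\nabla f_\lambda(x^*)}{v_t-x^0}=\ip\lambda{\zeta^t}+\gamma\big(1-\epsilon_0\ip\one{\zeta^t}\big)\ge0.
\]
So $x^*$ minimizes $f_\lambda$ on $\cP_1$. All values $f_j(x^*)$ equal $-\gamma\epsilon_0/2$, so $x^*$ also minimizes $\max_jf_j$. It lies on an edge, so this problem belongs to the class. Finally, $U(F(x^0))=\gamma\epsilon_0/2\ge\epsilon_0^2/8=81^{-T}/(32m^2)$.
\end{proof}

\section{Conclusion}\label{sec:6}

On an arbitrary polytope, a multiobjective Frank--Wolfe algorithm can converge linearly with scalar subproblems alone. The number of objectives adds $O(m\log m)$ to the single-objective condition number, and a term of order $m$ is unavoidable for deterministic methods in the oracle model. Linear convergence persists for the class \eqref{eq:struct}, and the rate can be accelerated under strong convexity.

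The absolute constants have not been optimized, and we report no numerical experiments. It remains open whether the factor $\log m$ can be removed, and whether the centers can be replaced by a closed-form update with the same guarantee.

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
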